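# GEOMETRIC CONVERGENCE OF THE EXTRAGRADIENT METHOD UNDER RANDOM LINEAR PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

Take any smooth convex-concave function on compact convex sets in Euclidean space and add to it a Gaussian linear term. We prove that the unmodified extragradient method then converges geometrically from its first step, with high probability. The ratio is $1-1/N$, and $N$ is bounded in terms of the step, the Lipschitz constant, the noise level and the Gaussian widths of the two sets. The tail bound on $N$ is sharp up to a constant factor when the step is bounded away from $1/L$.

Korpelevich [1] proved that her method converges for every smooth convex-concave function that has a saddle point. She obtained a geometric rate for bilinear problems with a unique solution. For the whole class, the worst-case duality gap of the last iterate is now known to be of order $k^{-1/2}$ [2–4]. Averaging [5] and anchoring [6] give order $k^{-1}$, for the gap and the gradient norm respectively. Geometric convergence holds under an error bound (Tseng [7]), but the constant in that bound can be arbitrarily large.

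Two lines of work suggest that large constants are rare. The first is qualitative. Monotone maps are differentiable almost everywhere (Mignot [8]), and almost every linear perturbation of a convex minimization problem is nondegenerate [9]. Together, [7] and [8] already yield geometric convergence for almost every perturbation, without any estimate of the ratio; we do not claim that consequence as new. The second line is smoothed analysis [10]. The closest result known to us is that of Anagnostides and Sandholm [11]: for a matrix game with Gaussian noise in its entries, the method needs a polynomial multiple of $\log(1/\varepsilon)$ iterations with high probability.

Here we obtain a smoothed bound for the entire class considered in [1], with no polyhedrality, curvature or nondegeneracy assumption. For fixed compact sets, step and noise level, it follows that the expected distance of the last iterate to the saddle point is $O(k^{-1})$ and its expected duality gap is $O(k^{-3/2})$. Both exponents are optimal for the method. We also treat unbounded sets, given a bound on the distance to a solution, and monotone variational inequalities, for which our tail bound is weaker.

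All these statements concern the perturbed problem. They do not improve the worst-case rates, and the exceptional perturbations cannot be dropped: for $x^4-y^4$ on a square, without perturbation, convergence is not geometric.

The main new ingredient is a mean-square bound on the mixed second derivative of the value of the game, viewed as a function of the perturbation. Several tools are borrowed. The bound on the trace of a Gaussian-smoothed Hessian is familiar from online learning [12], and the rotation of a pair of Gaussian vectors is the device of Maurey and Pisier [13]. The growth property we establish is close to Fercoq's quadratic error bound for the smoothed gap [14].

## 1. Theorems on Geometric Convergence

**1.** Let $Q\subset\mathbb R^n$, $S\subset\mathbb R^m$ and $\Theta=Q\times S$. For a function $\varphi(x,y)$ write $u=(x,y)$ and $T=(\varphi_x,-\varphi_y)$. We assume:

a) $Q$ and $S$ are nonempty, closed and convex;

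b) $\varphi$ is differentiable, convex in $x$ and concave in $y$ on $\Theta$, and $T$ is $L$-Lipschitz on $\Theta$ (see the Note).

For $c=(a,b)\in\mathbb R^n\times\mathbb R^m$ put

$$\varphi_c(x,y)=\varphi(x,y)-\langle a,x\rangle+\langle b,y\rangle,\qquad T_c=T-c .$$

The extragradient method for $\varphi_c$, started at $u^0\in\Theta$, is

$$\bar u^k=P_\Theta\big(u^k-\alpha T_c(u^k)\big),\qquad u^{k+1}=P_\Theta\big(u^k-\alpha T_c(\bar u^k)\big).\tag{1}$$

A step $\alpha>0$ is *admissible* if $\beta:=1-\alpha^2L^2>0$.

Let $a\sim\mathcal N(0,\sigma_1^2I)$ and $b\sim\mathcal N(0,\sigma_2^2I)$ be independent, with $\sigma_1,\sigma_2>0$. For compact $Q$ define

$$h_Q(a)=\max_{x\in Q}\langle a,x\rangle,\qquad \ell_Q(a)=h_Q(a)+h_Q(-a),\qquad w(Q)=\mathbb E\,h_Q(g),$$

where $g$ is a standard Gaussian vector. The number $w(Q)$ is the Gaussian width of $Q$. It is at most $R\sqrt n$ if $Q$ lies in a ball of radius $R$, and at most $\sqrt{2\ln n}$ for the probability simplex. Comparison with a two-point subset gives

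$$\operatorname{diam}Q\le\sqrt{2\pi}\,w(Q).\tag{2}$$

Finally, set

$$W_1=\frac{w(Q)}{\sigma_1},\qquad W_2=\frac{w(S)}{\sigma_2},\qquad \Gamma=504\left(\frac{W_1+W_2}{\alpha}+\frac{4W_1W_2}{\alpha^2\beta}\right).$$

**Theorem 1.** *Suppose that a) and b) hold, that $Q$ and $S$ are bounded, and that $0<p<1$. With probability at least $1-p$, the function $\varphi_c$ has a unique saddle point $u_c=(x_c,y_c)$, and for every admissible $\alpha$, every $u^0\in\Theta$ and every $k\ge0$,*

$$\|u^{k+1}-u_c\|^2\le\Big(1-\frac1N\Big)\|u^k-u_c\|^2,\tag{3}$$

*where $N=2/\beta+\Gamma/p$.*

**Proof.** We may suppose that $\Theta$ is not a single point. In Steps 1–4 we take $\sigma_1=\sigma_2=1$. These steps use only the continuity and the convexity-concavity of $\varphi$.

*Step 1. The value function.* By the minimax theorem every $\varphi_c$ has a saddle point. Put

$$\psi(a,b)=-\min_{x\in Q}\max_{y\in S}\varphi_c(x,y)=-\max_{y\in S}\min_{x\in Q}\varphi_c(x,y).$$

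This function is Lipschitz, convex in $a$ and concave in $b$. If $(x,y)$ is a saddle point of $\varphi_c$, then $x$ is a subgradient of $\psi(\cdot,b)$ at $a$, and $-y$ is a supergradient of $\psi(a,\cdot)$ at $b$.

By Rademacher's theorem, $\psi$ is differentiable on a set $\mathcal D$ of full measure. For $c\in\mathcal D$ the saddle point is therefore unique, and $\nabla\psi(c)=(x_c,-y_c)$. Limits of saddle points are saddle points and $\Theta$ is compact, so $c\mapsto u_c$ is continuous on $\mathcal D$.

Let $\psi_\varepsilon(c)=\mathbb E\,\psi(c+\varepsilon\zeta)$, where $\zeta$ is standard Gaussian. This function is smooth and convex-concave, and its derivatives of each positive order are bounded. Moreover,

$$\nabla_a\psi_\varepsilon\in Q,\qquad-\nabla_b\psi_\varepsilon\in S.$$

As $\varepsilon\to0$, we have $\psi_\varepsilon\to\psi$ everywhere and $\nabla\psi_\varepsilon\to\nabla\psi$ on $\mathcal D$.

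*Step 2. Second derivatives.* Let $H=\nabla_a^2\psi_\varepsilon\succeq0$, and let $K$ be the Jacobian of $\nabla_b\psi_\varepsilon$ with respect to $a$. We claim that

$$\mathbb E\operatorname{tr}H\le w(Q),\qquad \mathbb E\|K\|_F^2\le w(Q)\,w(S),\tag{4}$$

where $\|\cdot\|_F$ is the Frobenius norm.

Introduce the commuting operators $\mathcal L_a=\Delta_a-\langle a,\nabla_a\rangle$ and $\mathcal L_b=\Delta_b-\langle b,\nabla_b\rangle$. Put $U=\mathcal L_a\psi_\varepsilon$ and $U'=\mathcal L_b\psi_\varepsilon$. Gaussian integration by parts gives $\mathbb E[U\mid b]=0$ and $\mathbb E[U'\mid a]=0$. In particular,

$$\mathbb E\operatorname{tr}H=\mathbb E\langle a,\nabla_a\psi_\varepsilon\rangle\le w(Q).$$

Integrating by parts first in $a$ and then in $b$, we obtain

$$\mathbb E[UU']=-\sum_i\mathbb E\big[\partial_{a_i}\psi_\varepsilon\cdot\mathcal L_b\,\partial_{a_i}\psi_\varepsilon\big]=\mathbb E\|K\|_F^2 .$$

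Convexity in $a$ and the inclusion $\nabla_a\psi_\varepsilon\in Q$ imply $h_Q(a)+U\ge0$. Concavity in $b$ and the inclusion $-\nabla_b\psi_\varepsilon\in S$ imply $h_S(b)-U'\ge0$. Therefore

$$0\le\mathbb E\big[(h_Q(a)+U)(h_S(b)-U')\big]=w(Q)w(S)-\mathbb E[UU'].$$

The two cross terms vanish because the conditional means are zero. This proves (4).

*Step 3. Estimates at all scales along a random circle.* Let $g\in\mathbb R^n$ be standard Gaussian and independent of $c$. Put

$$a_\tau=a\cos\tau+g\sin\tau,\qquad g_\tau=g\cos\tau-a\sin\tau .$$

Then $\dot a_\tau=g_\tau$ and $\dot g_\tau=-a_\tau$, and the flow $(a,g,b)\mapsto(a_\tau,g_\tau,b)$ preserves the Gaussian measure. For a continuous integrable function $f\ge0$ define

$$f^*=\sup_{\tau>0}\frac1\tau\int_0^\tau f(a_s,g_s,b)\,ds .$$

Continuity gives $f\le f^*$. The maximal ergodic inequality for measure-preserving flows [15] states that

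$$\mathbb P(f^*>t)\le\mathbb Ef/t\qquad(t>0).\tag{5}$$

Almost surely, $(a_\tau,b)\in\mathcal D$ for all rational $\tau\in[0,1]$. For such $\tau$, let $y_\tau$ be the second component of the saddle point of $\varphi_{(a_\tau,b)}$. Define

$$G(\tau)=\psi(a_\tau,b)-\psi(a,b)-\langle x_c,a_\tau-a\rangle,$$

$$M_1=\frac{\ell_Q(a)}2+\sup_\tau\frac{G(\tau)}{\tau^2},\qquad M_2=\sup_\tau\frac{\|y_\tau-y_c\|}{\tau},$$

with suprema over rational $\tau\in(0,1]$. We show that, for $t>0$,

$$\mathbb P(M_1>t)\le\frac{3w(Q)}t,\qquad\mathbb P(M_2>t)\le\frac{w(Q)w(S)}{t^2}.\tag{6}$$

Define $G^\varepsilon,M_1^\varepsilon,M_2^\varepsilon$ in the same way from $\psi_\varepsilon$ and its gradient. Put

$$f_1=\langle Hg,g\rangle+\ell_Q(a),\qquad f_2=\|Kg\|^2 .$$

By (4), $\mathbb Ef_1\le3w(Q)$ and $\mathbb Ef_2\le w(Q)w(S)$.

The function $G^\varepsilon$ and its first derivative vanish at $0$, and

$$\ddot G^\varepsilon(s)=\langle H(a_s,b)g_s,g_s\rangle-\big\langle\nabla_a\psi_\varepsilon(a_s,b)-\nabla_a\psi_\varepsilon(a,b),\,a_s\big\rangle\le f_1(a_s,g_s,b).$$

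Two integrations give $G^\varepsilon(\tau)\le\tau^2f_1^*/2$. Since also $\ell_Q(a)\le f_1^*$, we have $M_1^\varepsilon\le f_1^*$.

The derivative of $\nabla_b\psi_\varepsilon(a_s,b)$ in $s$ is $K(a_s,b)g_s$. Jensen's inequality therefore gives $(M_2^\varepsilon)^2\le f_2^*$.

Thus (5) proves (6) for $M_1^\varepsilon$ and $M_2^\varepsilon$. By Step 1, $M_i\le\liminf_{\varepsilon\to0}M_i^\varepsilon$ almost surely, and (6) follows from Fatou's lemma.

*Step 4. From a random direction to every direction.* Fix $t_1>0$ with $2t_1\ge\operatorname{diam}Q$, and fix $t_2\ge0$. Call $c\in\mathcal D$ *good* if

$$\mathbb P_g(M_1\le t_1,\ M_2\le t_2)\ge 6/7 .$$

By (6) and Markov's inequality,

$$\mathbb P(c\text{ is not good})\le\frac{21\,w(Q)}{t_1}+\frac{7\,w(Q)w(S)}{t_2^2}.\tag{7}$$

We use $t_2=0$ only when $w(Q)w(S)=0$. In that case $M_2=0$ almost surely, and the last term is read as zero.

We claim that, if $c$ is good, then for every $x\in Q$ there is $y'\in S$ such that

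$$\varphi_c(x,y')-\varphi_c(u_c)\ge\frac{\|x-x_c\|^2}{6t_1},\qquad\|y'-y_c\|\le\frac{t_2}{2t_1}\|x-x_c\|.\tag{8}$$

Let $V=\|x-x_c\|$. If $V=0$, take $y'=y_c$. Otherwise the half-space $\{g:\langle g,x-x_c\rangle\ge V\}$ has probability $0.158\ldots>1/7$. It therefore contains a vector $g$ for which $M_1\le t_1$ and $M_2\le t_2$. Fix this $g$.

The saddle point inequality for $\varphi_{(a_\tau,b)}$ gives

$$\psi(a_\tau,b)\ge\langle a_\tau-a,x\rangle-\varphi_c(x,y_\tau).$$

Since $\psi(c)=-\varphi_c(u_c)$, it follows that

$$\begin{aligned}\varphi_c(x,y_\tau)-\varphi_c(u_c)&\ge\langle a_\tau-a,\,x-x_c\rangle-G(\tau)\\&\ge V\sin\tau-\tfrac12\tau^2\ell_Q(a)-G(\tau)\\&\ge\tfrac56V\tau-t_1\tau^2 .\end{aligned}$$

Also $\|y_\tau-y_c\|\le t_2\tau$. Let $\tau$ tend to $V/(2t_1)\le1$ through rational values in $(0,1]$, and take a limit point $y'$ of $y_\tau$. This proves (8).

*Step 5. Rescaling and symmetry.* For general $\sigma_1,\sigma_2$, put

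$$\kappa_1=42(W_1+W_2)/p,\qquad\kappa_2^2=28\,W_1W_2/p .$$

Apply Step 4 in the variables $\sigma_1x$, $\sigma_2y$, in which the perturbation is standard Gaussian. Take $t_1=\sigma_1^2\kappa_1$ and $t_2=\sigma_1\sigma_2\kappa_2$. The condition on $t_1$ holds by (2). In the original variables we obtain (8) with $\kappa_1,\kappa_2$ in place of $t_1,t_2$. The probability of failure is at most $21W_1/\kappa_1+7W_1W_2/\kappa_2^2$.

Repeat the argument for $-\varphi$, with the two players interchanged. The two failure probabilities add up to at most $p$. Outside the union of the two exceptional sets, the following property holds: for every $v=(x,y)\in\Theta$ there is $z=(x',y')\in\Theta$ such that

$$\varphi_c(x,y')-\varphi_c(x',y)\ge\frac{\|v-u_c\|^2}{6\kappa_1},\qquad\|z-u_c\|\le\frac{\kappa_2}{2\kappa_1}\|v-u_c\|.\tag{9}$$

Property (9) involves neither $\alpha$ nor $u^0$.

*Step 6. One iteration.* Write $u,\bar u,u^+$ for $u^k,\bar u^k,u^{k+1}$, and put $\delta=\|u-\bar u\|$. We first recall the basic estimate of [1], keeping the comparison point arbitrary. For $z\in\Theta$, the projection inequalities and the Lipschitz condition give

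$$\begin{aligned}2\alpha\langle T_c(\bar u),u^+-z\rangle&\le2\langle u-u^+,u^+-z\rangle,\\2\alpha\langle T_c(u),\bar u-u^+\rangle&\le2\langle u-\bar u,\bar u-u^+\rangle,\\2\alpha\langle T_c(\bar u)-T_c(u),\bar u-u^+\rangle&\le\alpha^2L^2\delta^2+\|\bar u-u^+\|^2 .\end{aligned}$$

Adding them, we get

$$2\alpha\langle T_c(\bar u),\bar u-z\rangle\le\|u-z\|^2-\|u^+-z\|^2-\beta\delta^2 .\tag{10}$$

For $z=u_c$ the left side is nonnegative. Hence

$$E:=\|u-u_c\|^2-\|u^+-u_c\|^2\ge\beta\delta^2 .\tag{11}$$

Since projections are nonexpansive, $\|\bar u-u^+\|\le\alpha L\delta$, and so $\|u-u^+\|\le2\delta$.

Now take in (10) the point $z$ that (9) associates with $v=\bar u$, and put $V=\|\bar u-u_c\|$. By convexity-concavity, $\langle T_c(\bar u),\bar u-z\rangle$ is at least the difference of values in (9). Consequently,

$$\frac{\alpha V^2}{3\kappa_1}\le E+2\langle u-u^+,u_c-z\rangle\le E+\frac{2\kappa_2}{\kappa_1}\,\delta V .$$

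Young's inequality yields $V^2\le6\kappa_1E/\alpha+36\kappa_2^2\delta^2/\alpha^2$. Together with (11), this gives

$$\|u-u_c\|^2\le2\delta^2+2V^2\le\Big(\frac2\beta+\frac{12\kappa_1}\alpha+\frac{72\kappa_2^2}{\alpha^2\beta}\Big)E=NE .$$

This is (3). ∎

Boundedness of the sets can be replaced by a bound on the distance to a solution.

**Corollary 1.** *Suppose that a) and b) hold and that $\alpha$ is admissible. Fix $u^0=(x^0,y^0)\in\Theta$, $R>0$ and $p\in(0,1)$. Compute $W_1,W_2$ for the intersections of $Q,S$ with the closed balls of radius $3R$ about $x^0,y^0$. Outside a set of $c$ of probability at most $p$, if $\varphi_c$ has a saddle point $u_c$ with $\|u^0-u_c\|\le R$, then (3) holds for all $k$ with $N=2/\beta+\Gamma/p$.*

**Proof.** By (11), $\|u^k-u_c\|\le R$ for all $k$. Since $u_c=P_\Theta(u_c-\alpha T_c(u_c))$, we also have $\|\bar u^k-u_c\|\le(1+\alpha L)R\le2R$. Thus all iterates lie in the product of the truncated sets, and they coincide with the iterates for the truncated problem. The point $u_c$ is a saddle point of that problem. Apply Theorem 1. ∎

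Return to compact sets and fix $\alpha$. For $c$ with a unique saddle point, let $N(c)\in[1,\infty]$ be the least $N$ for which (3) holds from every starting point. Theorem 1 gives, for all $t>0$,

$$\mathbb P\big(N(c)>2/\beta+t\big)\le\frac\Gamma t,\qquad\mathbb P\big(N(c)>t\big)\le\frac\Lambda t,\quad\text{where }\Lambda=\frac2\beta+\Gamma .\tag{12}$$

Let $D=\operatorname{diam}\Theta$ and $\operatorname{Gap}_c(x,y)=\max_{S}\varphi_c(x,\cdot)-\min_{Q}\varphi_c(\cdot,y)$.

**Corollary 2.** *Under the assumptions of Theorem 1, for a fixed admissible $\alpha$, every $k\ge1$ and every $j\ge2k$,*

$$\mathbb E\|u^k-u_c\|\le\frac{2D\Lambda}k,\qquad\mathbb E\operatorname{Gap}_c(u^j)\le\frac{6D^2\Lambda}{\alpha\sqrt\beta\;k^{3/2}} .$$

**Proof.** We have $\|u^k-u_c\|\le De^{-k/(2N(c))}$. By (12),

$$\mathbb E\,e^{-k/(2N(c))}=\int_0^\infty e^{-s}\,\mathbb P\Big(N(c)>\frac k{2s}\Big)ds\le\frac{2\Lambda}k .$$

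This proves the first estimate. Cai, Oikonomou and Zheng [4] proved that, for $i\ge1$,

$$\max_{z\in\Theta}\langle T_c(u^i),u^i-z\rangle\le\frac{3D\|u^0-u_c\|}{\alpha\sqrt{\beta i}} .$$

The left side dominates the gap. Apply this bound to the $j-k\ge k$ steps that start at $u^k$, and take expectations. ∎

**2.** We turn to variational inequalities. Let $\Omega\subset\mathbb R^l$ be nonempty, compact and convex, and let $F:\Omega\to\mathbb R^l$ be monotone and $L$-Lipschitz. For $c\sim\mathcal N(0,\sigma^2I)$ we seek $u_c\in\Omega$ such that

$$\langle F(u_c)-c,\,z-u_c\rangle\ge0\qquad\text{for all }z\in\Omega .\tag{13}$$

The method is (1), with $\Omega$ and $F-c$ in place of $\Theta$ and $T_c$.

**Theorem 2.** *Let $0<p<1$. With probability at least $1-p$, problem (13) has a unique solution, and (3) holds for every admissible $\alpha$ and every $u^0\in\Omega$ with*

$$N=\frac1\beta\Big(1+\frac{2000\,w(\Omega)}{\alpha\sigma p}\Big)^2 .$$

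**Proof.** Write $w=w(\Omega)$; we may assume $w>0$. Let $N_\Omega$ denote the normal cone. It suffices to prove that, with probability at least $1-p$, the solution is unique and

$$\|v-u_c\|\le\frac{918\,w}{\sigma p}\|r\|\qquad\text{whenever }v\in\Omega,\ \ r\in F(v)-c+N_\Omega(v).\tag{14}$$

Indeed, for $v=\bar u$ we can take $r=(u-\bar u)/\alpha+F(\bar u)-F(u)$, whose norm is at most $2\delta/\alpha$. Then $\|u-u_c\|^2\le N\beta\delta^2$. Inequality (11), which uses only monotonicity and the Lipschitz condition, now gives (3).

To prove (14), divide $F,c,r$ by $\sigma$ and translate $\Omega$, so that $\sigma=1$ and $0\in\Omega$. The solution map $Z=(F+N_\Omega)^{-1}$ is monotone, has a closed graph, and has nonempty values in $\Omega$. A monotone map is single-valued almost everywhere on its domain [16].

Let $Z_\varepsilon$ be the Gaussian smoothing of $Z$. It is monotone, takes values in $\Omega$, and converges to $Z$ wherever $Z$ is single-valued. Write its Jacobian as $H+K$, with $H\succeq0$ symmetric and $K$ skew-symmetric. Put

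$$P=\operatorname{tr}H,\qquad q=\langle c,Z_\varepsilon\rangle,\qquad h=h_\Omega(c),\qquad D=\operatorname{diam}\Omega .$$

Gaussian integration by parts gives

$$\mathbb EP=\mathbb Eq\le w,\qquad\mathbb E[Ph]=\mathbb E[qh]-\mathbb E\langle Z_\varepsilon,\nabla h\rangle\le\mathbb E[qh]+D^2,$$

$$\mathbb E(P-q)^2=\mathbb E\|Z_\varepsilon\|^2+\mathbb E\operatorname{tr}\big((H+K)^2\big)=\mathbb E\big[\|Z_\varepsilon\|^2+\|H\|_F^2-\|K\|_F^2\big].$$

Since $\|H\|_F\le P$ and $q\le h$, it follows that

$$\mathbb E\|K\|_F^2\le D^2+\mathbb E[2Pq-q^2]\le3D^2+\mathbb E[2qh-q^2]\le3D^2+\mathbb Eh^2 .$$

The function $h$ is $D$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb Eh^2\le w^2+D^2$. By (2), $\mathbb E\|K\|_F^2\le(1+8\pi)w^2$. Therefore

$$\mathbb E\|H+K\|_F\le7w .\tag{15}$$

As in Step 3, take an independent standard Gaussian $g$ and put $c_\tau=c\cos\tau+g\sin\tau$ and $g_\tau=\dot c_\tau$. Let $Y(\tau)=Z(c_\tau)-Z(c)$. With suprema over rational $\tau\in(0,1]$, define

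$$M_1=\frac{\ell_\Omega(c)}2+\sup_\tau\frac{\langle Y(\tau),c_\tau-c\rangle}{\tau^2},\qquad M_2=\sup_\tau\frac{\|Y(\tau)\|}\tau .$$

Consider first the same quantities for $Z_\varepsilon$, and put $f_1=\langle Hg,g\rangle+\ell_\Omega(c)$ and $f_2=\|(H+K)g\|$. Then $M_2^\varepsilon\le f_2^*$. Moreover,

$$\frac d{ds}\langle Y^\varepsilon(s),g_s\rangle\le f_1(c_s,g_s),$$

so $\langle Y^\varepsilon(\tau),g_\tau\rangle\le\tau f_1^*$. For $0\le s\le\tau$ we have $g_s=g_\tau+\int_s^\tau c_{s'}\,ds'$, and hence $\langle Y^\varepsilon(\tau),g_s\rangle\le2\tau f_1^*$. Integration over $s\in[0,\tau]$ shows that $M_1^\varepsilon\le\frac52f_1^*$.

Now $\mathbb Ef_1\le3w$, and $\mathbb Ef_2\le7w$ by (15). Inequality (5) and Fatou's lemma give

$$\mathbb P\big(\max(M_1,M_2)>t\big)\le14.5\,w/t .$$

Take $t=102w/p$. With probability at least $1-p$, the set $Z(c)$ is a single point $u_c$ and $\mathbb P_g(\max(M_1,M_2)\le t)\ge6/7$.

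Fix such a $c$. Let $v,r$ be as in (14), with $V=\|v-u_c\|>0$. As in Step 4, choose $g$ with $\langle g,v-u_c\rangle\ge V$ and $M_1,M_2\le t$. Since $v\in Z(c+r)$, monotonicity gives

$$\big\langle Y(\tau)-(v-u_c),\ c_\tau-c-r\big\rangle\ge0 .$$

Hence $\frac56V\tau-t\tau^2\le(V+t\tau)\|r\|$. Let $\tau\to V/(2t)$, which is at most $1$ by (2). We obtain $V\le9t\|r\|$, which is (14). ∎

*Observation.* Theorem 2 depends on $p$ through $p^{-2}$, whereas Theorem 1 depends on it through $p^{-1}$. We do not know whether $p^{-1}$ is attainable for all monotone operators.

## 2. Matrix Games, Linear Programming and Lower Bounds

Let $Q$ and $S$ be probability simplices, let $d=\max(n,m)\ge2$, and let $\varphi(x,y)=\langle x,Ay\rangle$ with $A\ne0$. We use the step $\alpha=1/(2\|A\|)$, where $\|A\|$ is the spectral norm. On these sets a linear perturbation adds a constant to each row and to each column of $A$. We also consider the model of [11], in which all entries are perturbed independently.

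**Theorem 3.** *There is an absolute constant $C$ with the following property. For $0<p<1$, in each case below, with probability at least $1-p$ the equilibrium is unique and (3) holds from every starting point.*

*(i) For a fixed matrix $A$ and a linear perturbation with $\sigma_1=\sigma_2=\sigma$, one can take*

$$N=\frac Cp\Big(1+\frac{\|A\|^2\ln d}{\sigma^2}\Big).$$

*(ii) For the game with matrix $A=\bar A+\sigma G$, where $\bar A$ is arbitrary and $G$ has independent standard Gaussian entries, one can take*

$$N=\frac Cp\Big(1+\frac{\|A\|^2\,d\ln d}{\sigma^2}\Big).$$

**Proof.** Part (i) is Theorem 1 with $\beta=3/4$ and $W_1,W_2\le\sqrt{2\ln d}/\sigma$.

For (ii), let $\mathbf 1$ denote a vector of ones, and let $\Pi_n,\Pi_m$ be the orthogonal projections onto $\mathbf 1^\perp$. Put

$$A_0=\Pi_nA\Pi_m,\qquad\xi=\Pi_nA\mathbf 1/m,\qquad\eta=\Pi_mA^T\mathbf 1/n .$$

These correspond to mutually orthogonal components of $A$, so they are independent. The covariances of $\xi$ and $\eta$ are $\sigma^2\Pi_n/m$ and $\sigma^2\Pi_m/n$.

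On $Q\times S$, the function $\langle x,Ay\rangle$ differs by a constant from

$$\langle x,A_0y\rangle+\langle\xi,x\rangle+\langle\eta,y\rangle,$$

and the partial gradients of the two functions differ by multiples of $\mathbf 1$. Such multiples affect neither the projections onto the simplices nor the equilibria. For the same reason, we may add independent Gaussian multiples of $\mathbf 1$ to $\xi$ and $\eta$, so that their covariances become $\sigma^2I/m$ and $\sigma^2I/n$.

Condition on $A_0$ and absorb the means of $\xi,\eta$ into $\varphi$. Theorem 1 then applies with $L=\|A_0\|\le\|A\|$ and $W_1,W_2\le\sqrt{2d\ln d}/\sigma$. Its conclusion holds for all admissible steps simultaneously, so $\alpha$ may depend on $A$. ∎

*Observation.* For the Lagrange function of a linear program, $c$ perturbs the cost vector and the right-hand side. Let $A\ne0$ be the constraint matrix, and take $\alpha=1/(2\|A\|)$ and $\sigma_1=\sigma_2=\sigma$. Since $W_1,W_2\le3R\sqrt d/\sigma$, Corollary 1 applies with

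$$N=O\Big(\frac1p\Big(1+\frac{d\,R^2\|A\|^2}{\sigma^2}\Big)\Big),$$

where $R$ is the prescribed bound on the distance to a primal-dual solution. No assumption on the submatrices of $A$ is needed. The same estimate holds for programs over any closed convex cone, including semidefinite programs.

We finish by showing that each term of $\Gamma$ is needed, in every dimension.

**Theorem 4.** *Fix $L,\sigma_1,\sigma_2>0$ and an admissible $\alpha$. All suprema below are over functions $\varphi$ satisfying b).*

*(i) If $Q=[-s_1,s_1]^n$ and $S=[-s_2,s_2]^m$ with $s_1,s_2>0$, then*

$$\liminf_{t\to\infty}\ t\,\sup_\varphi\mathbb P\big(N(c)\ge t\big)\ge\max\Big\{\frac{W_1}{2\alpha},\ \frac{W_2}{2\alpha},\ \frac{W_1W_2}{\alpha^2}\Big\}.$$

*(ii) If $Q=S=[-1,1]$ and $u^0=0$, there is $\gamma>0$ such that, for all sufficiently large $k$,*

$$\sup_\varphi\mathbb E\|u^k-u_c\|\ge\gamma k^{-1},\qquad\sup_\varphi\mathbb E\operatorname{Gap}_c(u^k)\ge\gamma k^{-3/2}.$$

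**Proof.** The Lipschitz constants of the functions used below tend to zero, so b) holds for large $t$ or $k$. For the cubes in (i),

$$W_1=\sqrt{2/\pi}\;ns_1/\sigma_1,\qquad W_2=\sqrt{2/\pi}\;ms_2/\sigma_2 .$$

First take $\varphi=\mu\|x\|^2/2$ with $\alpha\mu=1/(2t)$. With probability $(1+o(1))\mu W_1$, some coordinate satisfies $|a_i|<\mu s_1$. The $i$-th coordinate of $x_c$ is then interior. Displace $u_c$ slightly in this coordinate. Each iteration multiplies the squared error by

$$(1-\alpha\mu+\alpha^2\mu^2)^2\ge1-1/t .$$

Thus $N(c)\ge t$. This gives the first lower bound in (i), and the second follows by symmetry.

Next take

$$\varphi=\omega\Big(\sum_ix_i\Big)\Big(\sum_jy_j\Big),\qquad\alpha\omega=t^{-1/2}.$$

For a pair $(i,j)$ put $X=s_1\sum_{i'\ne i}\operatorname{sign}a_{i'}$ and $Y=s_2\sum_{j'\ne j}\operatorname{sign}b_{j'}$. Let $E_{ij}$ be the event that

$$|a_{i'}|>\omega ms_2\ \ (i'\ne i),\qquad|b_{j'}|>\omega ns_1\ \ (j'\ne j),$$

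$$|a_i-\omega Y|<\omega s_2,\qquad|b_j+\omega X|<\omega s_1 .$$

On $E_{ij}$ we have $|a_i|<\omega ms_2$ and $|b_j|<\omega ns_1$, so these events are disjoint. Conditioning on all coordinates other than $a_i,b_j$ shows that

$$\mathbb P\Big(\bigcup_{i,j}E_{ij}\Big)=(1+o(1))\,nm\,\frac{2\omega s_2}{\sqrt{2\pi}\,\sigma_1}\cdot\frac{2\omega s_1}{\sqrt{2\pi}\,\sigma_2}=(1+o(1))\frac{W_1W_2}{\alpha^2t}.$$

On $E_{ij}$ the saddle point has the two interior coordinates $x_i=-b_j/\omega-X$ and $y_j=a_i/\omega-Y$. Its other coordinates are $s_1\operatorname{sign}a_{i'}$ and $s_2\operatorname{sign}b_{j'}$.

Start near the saddle point, changing only $x_i$ and $y_j$. The other coordinates never move, because the corresponding components of $T_c$ have constant sign on $\Theta$. Regard the error in $(x_i,y_j)$ as a complex number. Each iteration multiplies it by

$$\lambda=1-\alpha^2\omega^2+\mathrm i\,\alpha\omega,\qquad1-1/t\le|\lambda|^2\le1 .$$

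Thus $N(c)\ge t$, which completes (i).

For (ii), take $\varphi=\omega xy$ with $\alpha\omega=k^{-1/2}$. The event $\omega/8\le\|c\|\le\omega/4$ has probability at least a positive constant times $1/k$. On this event $1/8\le\|u_c\|\le1/4$. All iterates and trial points stay within $\sqrt2/4$ of $u_c$, so no projection is active. For $k\ge2$,

$$\|u^k-u_c\|=|\lambda|^k\|u_c\|\ge\tfrac18(1-1/k)^{k/2}\ge\tfrac1{16}.$$

Finally, $\varphi_c$ equals $\omega(x-x_c)(y-y_c)$ up to a constant, so $\operatorname{Gap}_c(u^k)\ge\frac34\omega\|u^k-u_c\|$. Taking expectations proves (ii). ∎

For $\alpha L$ bounded away from $1$, part (i) matches the first tail bound in (12) up to a constant factor as $t\to\infty$. Part (ii) matches both exponents in Corollary 2.

## Note

Throughout, $L$ is a Lipschitz constant of the whole operator $T$, as in inequality (5) of [1]. If each partial gradient is known to be $L_0$-Lipschitz, one may take $L=\sqrt2L_0$.
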